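\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eff}{\widetilde{\ell}}

\title{\bf Maximum Likelihood Estimation with Interval-Censored Multi-State Data:\\ Short Proofs and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu, Zeng, Heiss and Lin studied proportional intensity models with random effects for multi-state processes that are seen only at examination times. Their main result states that the nonparametric maximum likelihood estimator is consistent and that its finite-dimensional component is asymptotically normal and efficient. We give a short proof of consistency by Wald's method. We do not prove the efficiency assertion at its stated strength, because it is false. In a three-state model that satisfies the regularity conditions as they are used in the original proof, no estimator attains the efficiency bound for all continuous baseline intensities. The obstruction is that different transitions do not commute. For smoother baseline intensities, we prove by a finite-dimensional argument that a sieve maximum likelihood estimator does attain the bound.
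\end{abstract}

\noindent{\it Keywords:} Baire category; Nonparametric likelihood; Product integration; Semiparametric efficiency; Sieve estimation

\section{Introduction}

The course of a chronic disease is often described as a path through finitely many health states, and this path is often seen only at clinic visits. The resulting data reveal neither the times of the transitions nor, in general, the route taken between two visits. Gu et al.\ (2022), hereafter GZHL, proposed semiparametric regression models for such data and studied the nonparametric maximum likelihood estimator (NPMLE). Their main result has two parts: strong consistency (their Theorem~1), and asymptotic normality with efficient covariance matrix (their Theorem~2). We refer throughout to the arXiv version, which is the only one we have examined.

For a single event time, efficiency under interval censoring was established by Huang (1996) and Zeng et al.\ (2016), among others. GZHL follow the same route, through a Donsker property, a cube-root rate of convergence, and an integral equation for the least favorable direction. Later work has treated exactly observed absorbing states (Gu et al., 2025) and other algorithms (Gomon and Putter, 2024). We know of no other proof of the two theorems and of no earlier counterexample.

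In this article, we seek a simpler proof of this result. For consistency we obtain one that uses only compactness and the strong law of large numbers (Theorem~\ref{thm1}). For efficiency we fall short of the original statement, and we show that this is unavoidable. Read literally, its conditions cannot be satisfied (Remark~\ref{rem1}). Read as they are used, they admit a model in which the conclusion fails for every estimator (Theorem~\ref{thm2}). We recover the conclusion in the general model at the price of smoother baseline intensities, a lower bound on the frequency of examinations, and a sieve in place of step functions (Theorem~\ref{thm3}). That proof needs neither Donsker classes nor a least favorable direction.

The ideas we use have several sources. The consistency argument is that of Wald (1949), combined with the graph completion of Bressan and Rampazzo (1988). Ritov and Bickel (1990) showed in other models that a finite information bound may be unattainable without smoothness. That rapid oscillations generate commutators is classical for differential equations (Kurzweil and Jarn\'ik, 1987), and category arguments in asymptotic statistics appear in Putter and van Zwet (1996) and Pfanzagl (2003). Sieves were used for interval-censored data by Zhang et al.\ (2010). Like Lee et al.\ (2025), we work with the efficient score of a sieve that approximates the truth to within $o(n^{-1/2})$.

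\section{Theory and Methods}

\subsection{Models, Data, and Likelihood}

There are $K$ states and a set $\D$ of feasible transitions $e=(j,k)$. No state can be revisited, so we number the states to make $j<k$. A subject has covariate processes $X$ and $Z$ on $[0,\tau]$ and is found in states $S_0,\dots,S_N$ at times $0=\tau_0<\dots<\tau_N\le\tau$. The law of $W=(X,Z,N,\tau_1,\dots,\tau_N,S_0)$ does not involve the parameters. An unobserved random effect $b$, independent of $W$, has the $N\{0,\Sigma(\gamma)\}$ density $\phi_\gamma$. Given $(W,b)$, the process is Markov with cumulative intensity matrix
\[
A(t)=\sum_{e\in\D}G_e\int_0^t w_e(s)\,d\Lambda_e(s),\qquad w_e(s)=\exp\{\beta_e^\T X(s)+b^\T Z(s)\},
\]
where $G_{jk}$ has entry $1$ at $(j,k)$, entry $-1$ at $(j,j)$, and zeros elsewhere. Write $\theta=(\{\beta_e\},\gamma)$, $\Omega=\{\Lambda_e\}$, $\lambda_e=\Lambda_e'$, and $\eta=(\theta,\Omega)$. For continuous $\Omega$, let $P(s,t)$ be the transition matrix given $(W,b)$, and put $\bar P_\eta(t)=\int P(0,t)\phi_\gamma(b)\,db$. The likelihood of one subject is
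\begin{equation}\label{lik}
p_\eta=\int\prod_{l=1}^N P(\tau_{l-1},\tau_l)^{(S_{l-1},S_l)}\phi_\gamma(b)\,db .
\end{equation}
For continuous $A_1$ and $A_2$, Duhamel's equation (Gill and Johansen, 1990) states that
\begin{equation}\label{duh}
P_1(s,t)-P_2(s,t)=\int_s^t P_1(s,u)\,d(A_1-A_2)(u)\,P_2(u,t).
\end{equation}
Integrating by parts, we see that if $A_n\to A$ uniformly with bounded total variations, then $P_n\to P$ uniformly.

We observe $n$ independent subjects, with empirical measure $\PP_n$. True values carry the subscript $0$, the true law is $\PP$, and $p_0=p_{\eta_0}$. The norms of $L_2(\PP)$ and $L_2[0,\tau]$ are $\|\cdot\|$ and $\|\cdot\|_2$. A direction in the parameter space is a pair $\xi=(v,g)$ with $g=\{g_e\}$ and $g(0)=0$. For Lipschitz $g$ we put
\[
\|\xi\|_*=|v|+\max_e\|g_e'\|_\infty,\qquad \dot\ell_\eta(\xi)=\frac{\partial}{\partial\epsilon}\log p_{\eta+\epsilon\xi}\Big|_{\epsilon=0},\qquad \dot\ell=\dot\ell_{\eta_0}.
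\]
The pairs with continuously differentiable $g$ form a Banach space $\mathbb B$ under $\|\cdot\|_*$. The efficient score $\eff$ is the score $\ell_\theta$ for $\theta$ minus its projection on the closure of $\{\dot\ell(0,g)\}$ in $L_2(\PP)$. The efficient information is $\II=\PP(\eff\,\eff^\T)$.

\subsection{Nonparametric and Sieve Maximum Likelihood Estimation}

The NPMLE $\widehat\eta$ maximizes $\PP_n\log p_\eta$ over $\theta$ in a compact set $\Theta$ and over nondecreasing step functions that jump only at the observed examination times. Maximization to within $o(1)$ will suffice. At a jump point $u$, put $a_e=w_e(u)\Delta\Lambda_e(u)$. The matrix $P(s,t)$ in \eqref{lik} is then the product over $u\in(s,t]$ of the matrices with diagonal and off-diagonal entries
\begin{equation}\label{poi}
\exp\Bigl(-\sum_k a_{jk}\Bigr)\qquad\text{and}\qquad\{1-\exp(-a_{jk})\}\exp\Bigl(-\sum_{k'\ne k}a_{jk'}\Bigr).
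\end{equation}
This is the likelihood that the EM algorithm of GZHL maximizes. They also write the factors as $I+\Delta A(u)$, but that matrix has negative entries for large $b$. Theorem~\ref{thm2} does not depend on this choice.

For the sieve estimator, fix $M$ and let $\HH$ be the set of $\eta$ with $\theta\in\Theta$, absolutely continuous $\Omega$, and $M^{-1}\le\lambda_e\le M$. Divide $[0,\tau]$ into $m=\lceil n^{1/9}\rceil$ equal cells. Let $\mathcal G_m$ be the space of continuous $g$ with $g(0)=0$ whose components are polynomials of degree at most five on each cell. The estimator $\check\eta=(\check\theta,\check\Omega)$ maximizes $\PP_n\log p_\eta$ over the compact set $\HH_m=\{\eta\in\HH:\Omega\in\mathcal G_m\}$.

\section{Asymptotic Theory}

The first six conditions below are numbered as in GZHL.

\begin{condition}\label{c1}
The point $\theta_0$ is interior to $\Theta$. On a neighborhood of $\Theta$, $\Sigma$ is positive definite and twice continuously differentiable. Each $\lambda_{0e}$ is positive and continuous on $[0,\tau]$.
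\end{condition}

\begin{condition}\label{c2}
The paths of $X$ and $Z$ are continuously differentiable, and they and their derivatives are bounded by a constant. If $a^\T X(\cdot)$ is nonrandom, then $a=0$.
\end{condition}

\begin{condition}\label{c3}
Given $(X,Z)$, every non-absorbing state has positive probability of being $S_0$.
\end{condition}

\begin{condition}\label{c4}
We have $N\ge1$, and the gaps $\tau_l-\tau_{l-1}$ with $l\ge2$ exceed a positive constant, so that $N$ is bounded. Given $(X,Z,S_0)$, the event $\tau_N=\tau$ has positive probability, the times $\tau_1,\dots,\tau_N$ have no other atom, and their supports cover $[0,\tau]$.
\end{condition}

\begin{condition}\label{c5}
If $\theta\in\Theta$, $\Omega$ is continuous, and $\bar P_\eta=\bar P_{\eta_0}$ on $[0,\tau]$ almost surely, then $\eta=\eta_0$.
\end{condition}

\begin{condition}\label{c6}
Let $R_e(s,t)=\int P(0,s)w_e(s)G_eP(s,t)\phi_\gamma(b)\,db$ and $\partial_\theta\bar P$ be evaluated at $\eta_0$. If $g$ has bounded variation, $g(0)=0$, and almost surely
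\[
\partial_\theta\bar P(t)v+\sum_e\int_0^tR_e(s,t)\,dg_e(s)=0\quad\text{for all }t\in[0,\tau],
\]
then $v=0$ and $g=0$.
\end{condition}

\begin{condition}\label{c7}
For some $c>0$, every non-absorbing state $j$, and every interval $J\subset[0,\tau]$, we have $E\{I(S_0=j)\sum_{l=1}^N I(\tau_l\in J)\mid X,Z\}\ge c|J|$.
\end{condition}

\begin{remark}\label{rem1}
The smoothness of $\Sigma$, the bounds in Condition~\ref{c2}, and the conditioning in Conditions~\ref{c3} and~\ref{c4} are implicit in the proofs of GZHL. They also assume smooth examination densities, which we do not need and which our counterexample has. Two of their conditions have to be interpreted, since no model satisfies them as printed.

First, their Condition~4 asks both that $\tau_1$ be bounded away from zero and that the supports cover $[0,\tau]$. We have kept the second requirement. Theorem~\ref{thm2} covers both choices.

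Second, their Condition~6 allows an arbitrary matrix function $a_3(s;b)$ in place of the derivative of $A$ along $(v,g)$. Take $a_3(s;b)=sb_1J_k$, where $k$ is absorbing and $J_k$ has ones in column $k$ and zeros elsewhere. Then $P(0,s)J_kP(s,t)=J_k$ and $E(b_1)=0$, so this nonzero $a_3$ always violates the printed condition. GZHL apply the condition only to derivatives of $A$ along the model, and Condition~\ref{c6} is that case.
\end{remark}

The consistency proof of GZHL starts from $\PP_n\log p_{\widehat\eta}\ge\PP_n\log p_0$, which they take as given by the definition of the estimator. We need only
\begin{equation}\label{basic}
\liminf_n\PP_n\log(p_{\widehat\eta}/p_0)\ge0\quad\text{almost surely}.
\end{equation}

\begin{theorem}\label{thm1}
Under Conditions~\ref{c1}--\ref{c5}, every step-function estimator with $\widehat\theta\in\Theta$ that obeys \eqref{basic} satisfies $|\widehat\theta-\theta_0|+\sum_e\|\widehat\Lambda_e-\Lambda_{0e}\|_\infty\to0$ almost surely.
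\end{theorem}

Since $\Omega_0$ is not a step function, \eqref{basic} in fact requires an argument. Lemma~\ref{lem3} supplies one for the NPMLE, with Condition~\ref{c7} taking the place of the discarded lower bound on $\tau_1$.

Theorem~2 of GZHL asserts that, under Conditions~\ref{c1}--\ref{c6}, $\II$ is nonsingular and the estimator $T_n=\widehat\theta$ satisfies
\begin{equation}\label{claim}
n^{1/2}(T_n-\theta_0)\to N(0,\II^{-1})\quad\text{in distribution}.
\end{equation}
Consider the following competing risks model. There are three states, the transitions are $(1,2)$ and $(1,3)$, and $S_0=1$. The covariate $X$ is Bernoulli$(1/2)$, $Z=1$, $b\sim N(0,\gamma)$, and $\Theta=[1/2,2]^3$. We take $N=1$ and $\tau=1$. Independently of $X$, the time $\tau_1$ equals $1$ with probability $1/2$ and is otherwise uniform on $[\zeta,1]$, where $0\le\zeta<1$.

\begin{theorem}\label{thm2}
For this model there is an open ball $U\subset\mathbb B$ with the following properties.
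\begin{enumerate}
\item[(i)] If $\zeta=0$, Conditions~\ref{c1}--\ref{c7} hold at every $\eta_0\in U$. If $\zeta>0$, Conditions~\ref{c1}--\ref{c6} hold with $\tau_1\ge\zeta$ in place of the requirement on the supports.
\item[(ii)] For every sequence of estimators $T_n$, the set of $\eta_0\in U$ at which \eqref{claim} holds is a countable union of nowhere dense sets.
\end{enumerate}
In particular, by Baire's theorem, the NPMLE violates \eqref{claim} on a dense subset of $U$.
\end{theorem}

\begin{remark}
The step that fails in the proof of GZHL is the bound on the second-order Taylor terms by the squared $L_2$ error of $\widehat\Omega$. When $G_e$ and $G_{e'}$ do not commute, the second derivative of the likelihood along $g$ contains weighted integrals of $g_e\,dg_{e'}-g_{e'}\,dg_e$. Integration by parts does not remove the derivatives from this expression. In \eqref{area} below, a perturbation with $\|g\|_\infty^2=O(n^{-1})$ leaves a remainder of exact order $n^{-1/2}$.
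\end{remark}

\begin{theorem}\label{thm3}
Suppose that Conditions~\ref{c1}--\ref{c7} hold and that each $\lambda_{0e}$ is five times continuously differentiable, with $M^{-1}<\lambda_{0e}<M$. Then $\II$ is nonsingular and
\[
n^{1/2}(\check\theta-\theta_0)=n^{1/2}\PP_n\II^{-1}\eff+o_p(1).
\]
Hence \eqref{claim} holds for $T_n=\check\theta$.
\end{theorem}

All three theorems are proved in the Appendix.

\section{Discussion}

Consistency of the NPMLE is a compactness statement and needs no empirical process theory. Efficiency is more delicate than for a single event time, because the likelihood depends on the order in which the baseline functions increase between examinations. Continuity of the baseline intensities is too little to control this dependence, and five derivatives are enough. We chose the number five to keep the proof short and do not claim that it is minimal.

Theorem~\ref{thm2} refutes the general assertion but does not identify individual parameter values at which the NPMLE fails. In particular, we have not decided whether the NPMLE is efficient when the true intensities are smooth. Nor have we constructed a counterexample in the progressive three-state model that GZHL use in their application. Our results say nothing about the size of the effect at the sample sizes in their simulations.

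\section*{Appendix. Proofs of Theorems}

Three lemmas are stated and proved after the theorems. The proof of Theorem~\ref{thm1} uses none of them. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\bar w$ denotes a bound of the form $\exp\{C(1+|b|)\}$. Thus $1/\bar w\le w_e\le\bar w$.

\begin{proof}[Proof of Theorem~\ref{thm1}]
We have $p_\eta\le1$ and, by the entropy bound for a finite set, $\PP\log p_0\ge-E(N)\log K$. For $e=(j,k)$, the event $\{S_0=S_N=j,\ \tau_N=\tau\}$ has positive probability, and on it $p_\eta\le\int\exp\{-\Lambda_e(\tau)/\bar w\}\phi_\gamma\,db$. Hence $\PP\log\sup\{p_\eta:\Lambda_e(\tau)>L\}\to-\infty$ as $L\to\infty$. By \eqref{basic} and the strong law, there is a constant $L$ such that, almost surely, $\max_e\widehat\Lambda_e(\tau)\le L$ for all large $n$.

We compactify by replacing $\Omega$ with its graph. A \emph{curve} is a map $\Gamma=(\sigma,\{\Gamma_e\})$ on $[0,1]$ whose coordinates are nondecreasing, vanish at $0$, and have Lipschitz constant at most $\tau+|\D|L$, with $\sigma(1)=\tau$. The curves form a compact set in the uniform norm. Given $(\theta,\Gamma)$, run the Markov process in the clock $z\in[0,1]$ with cumulative intensity matrix $\sum_eG_e\int_0^zw_e(\sigma)\,d\Gamma_e$. Start it in $S_0$ and examine it at $z(\tau_1),\dots,z(\tau_N)$, where $z(t)=\max\{z:\sigma(z)\le t\}$. After integration over $b$, this gives a probability mass function $q_{\theta,\Gamma}$ for $(S_1,\dots,S_N)$ given $W$. It has three properties.

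(a) \emph{Domination.} Complete the graph of $\widehat\Omega$ to a staircase $\widehat\Gamma$ by making simultaneous jumps one after another, taking transitions out of higher-numbered states first. A subject then moves at most once at each jump point, and the one-step probabilities are at least those in \eqref{poi}. Thus $p_{\widehat\eta}\le q_{\widehat\theta,\widehat\Gamma}$.

(b) \emph{Continuity.} If $(\theta_n,\Gamma_n)\to(\theta,\Gamma)$, the cumulative intensities in the clock $z$ converge uniformly for each $b$. By \eqref{duh}, so do the transition matrices. Also $z_n(\tau)=1$, and $z_n(t)\to z(t)$ except at the countably many levels where $\sigma$ is flat. By Condition~\ref{c4} and dominated convergence in $b$, $q$ is almost surely continuous at any given $(\theta,\Gamma)$.

(c) \emph{Identification.} Suppose that $\PP\log q_{\theta,\Gamma}\ge\PP\log p_0$. By Jensen's inequality, $q_{\theta,\Gamma}=p_0$ for almost every $W$. Let $\bar Q(t)$ be the transition matrix from $0$ to $z(t)$, integrated over $b$. Summing over the states at all other examinations shows that row $S_0$ of $\bar Q(\tau_l)$ equals that of $\bar P_{\eta_0}(\tau_l)$. Conditions~\ref{c3} and~\ref{c4} and right-continuity give $\bar Q=\bar P_{\eta_0}$ on $[0,\tau]$ almost surely. In particular,
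\[
\bar Q(t)^{(j,j)}=\int\exp\Bigl\{-\sum_k\int_0^{z(t)}w_{jk}(\sigma)\,d\Gamma_{jk}\Bigr\}\phi_\gamma\,db
\]
is continuous in $t$ and equals one at $t=0$. So no $\Gamma_e$ increases where $\sigma$ is flat, and $\Gamma$ traces the graph of a continuous $\Omega$. By Condition~\ref{c5}, the continuous function
\[
\Delta(\theta,\Gamma)=|\theta-\theta_0|+\sum_e\|\Gamma_e-\Lambda_{0e}\circ\sigma\|_\infty
\]
vanishes at $(\theta,\Gamma)$.

Fix $\epsilon>0$. By (b), (c) and monotone convergence, every point of the compact set $\{\Delta\ge\epsilon\}$ has a neighborhood $V$ with $\PP\log\sup_Vq<\PP\log p_0$. Take a finite subcover. By (a), \eqref{basic} and the strong law, $(\widehat\theta,\widehat\Gamma)$ almost surely lies outside it for all large $n$. Thus $\Delta(\widehat\theta,\widehat\Gamma)\to0$. The theorem follows because $\widehat\Gamma$ passes through every point $(t,\widehat\Omega(t))$.
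\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Label the two transitions $e=1,2$. For $x=0,1$, put
\[
c_{ex}=\exp(\beta_ex),\qquad H_x=c_{1x}\Lambda_1+c_{2x}\Lambda_2,\qquad \psi(y)=\int\exp\{b-y\exp(b)\}\phi_\gamma\,db .
\]
Given $X=x$, the probability of making transition $e$ by time $t$ is
\begin{equation}\label{F}
F_{ex}(t)=c_{ex}\int_0^t\psi(H_x)\,d\Lambda_e .
\end{equation}
Since $F_{+x}=F_{1x}+F_{2x}=\int_0^{H_x}\psi(y)\,dy$, we can express $H_x$ through $F_{+x}$. This gives
\begin{equation}\label{ode}
dF_{ex}=\exp\{\beta_ex+\kappa(F_{+x},\gamma)\}\,d\Lambda_e
\end{equation}
for a function $\kappa$ that is smooth on $[0,1)\times(0,\infty)$. From $\psi(0)=\exp(\gamma/2)$ and $\psi'(0)=-\exp(2\gamma)$ we get $\kappa(y,\gamma)=\gamma/2-y\exp(\gamma)+O(y^2)$. A dot will denote the derivative along $(v,g)$, where $v=(v_1,v_2,v_3)$. With $\kappa$ and its partial derivatives evaluated at $(F_{+x},\gamma)$,
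\begin{equation}\label{lin}
\exp(-\beta_ex-\kappa)\,d\dot F_{ex}=dg_e+(v_ex+v_3\kappa_\gamma+\kappa_y\dot F_{+x})\,d\Lambda_e .
\end{equation}

\emph{Step 1: the conditions.} Let $\eta_0$ satisfy Condition~\ref{c1}. Only Conditions~\ref{c5} and~\ref{c6} need an argument. By \eqref{ode}, any parameter that yields the same $F_{ex}$ as $\eta_0$ satisfies
\[
\log(F_{e1}'/F_{e0}')=\beta_e-\exp(\gamma)(F_{+1}-F_{+0})+O(t^2)\quad\text{as }t\to0 .
\]
The derivative of $F_{+1}-F_{+0}$ at zero is positive because $\beta_{0e}>0$. So $\beta_e$ and $\gamma$ are determined, and then \eqref{ode} determines $\Lambda_e$. This is Condition~\ref{c5}. If all the $\dot F_{ex}$ vanish, subtracting \eqref{lin} at $x=0$ from \eqref{lin} at $x=1$ gives $v_e-v_3\exp(\gamma)(F_{+1}-F_{+0})=O(t^2)$. Hence $v=0$, and then $g=0$. This is Condition~\ref{c6}.

\emph{Step 2: a function that is correlated with the efficient score.} From now on $\eta$ plays the role of the true parameter, and $\PP$, $\dot\ell$, $\eff$ and $\II$ are evaluated at $\eta$. For continuous $a$, put
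\[
D_x^a(t)=c_{1x}c_{2x}\int_0^t\psi'\{H_x(s)\}a(s)\,ds .
\]
Let $s_a$ equal $0$, $(D^a_X/F_{1X})(\tau_1)$ or $-(D^a_X/F_{2X})(\tau_1)$ according as $S_1=1$, $2$ or $3$. Then $|s_a|\le C\|a\|_\infty$.

Let $\eta_*$ have $\beta_1=\beta_2=\log2$, $\gamma=1$ and $\lambda_1=\lambda_2=\lambda_*$, a constant. At this point put $r_x=2^x(\psi'/\psi)(H_x)$. Because $\psi'(0)<0$, we can fix $\lambda_*$ so small that $r_0>r_1$ on $[0,1]$. Define
\[
a=\lambda_*/(r_0-r_1)>0,\qquad v=(-1,1,0),\qquad g^*_1(t)=-g^*_2(t)=\int_0^tr_0a\,ds .
\]
At $\eta_*$, the direction $(v,g^*)$ has $\dot H_x=0$, so that
\[
\dot F_{1x}'=-\dot F_{2x}'=2^x\psi(H_x)(r_0a-x\lambda_*)=2^x\psi(H_x)r_xa=(D_x^a)' .
\]
Thus $\dot\ell(v,g^*)=s_a$ at $\eta_*$. With $a$ and $g^*$ held fixed, bounded convergence gives $\|\dot\ell(v,g^*)-s_a\|\to0$ as $\eta\to\eta_*$ in $\mathbb B$.

On the other hand, $\|v^\T\eff\|$ stays away from zero. To see this, take any direction $(v,g)$ with the same $v$. Subtract \eqref{lin} at $(e,x)=(1,0)$ from \eqref{lin} at $(1,1)$, which eliminates $dg_1$. Multiply by a fixed smooth function $\nu\ge0$, not identically zero, with compact support in $(\zeta,1)$. Integration by parts yields
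\[
\int\nu\,d\Lambda_1\le C\sum_{e,x}\int_\zeta^1|\dot F_{ex}|\,dt\le C\,\PP|\dot\ell(v,g)|,
\]
uniformly in $g$ and in $\eta$ near $\eta_*$. Hence $\|v^\T\eff\|=\inf_g\|\dot\ell(v,g)\|\ge c$ near $\eta_*$.

Choose a ball $U$ around $\eta_*$ on which Condition~\ref{c1} and this bound hold and $\|\dot\ell(v,g^*)-s_a\|\le c/2$. For $\eta\in U$,
\[
\PP(v^\T\eff\,s_a)\ge\|v^\T\eff\|^2-(c/2)\|v^\T\eff\|>0 .
\]
Cutting off $a^{1/2}$ close to the origin, we obtain for each $\eta\in U$ a smooth function $\alpha$ that vanishes near $0$ and satisfies
\begin{equation}\label{corr}
\PP(\eff\,s_{\alpha^2})\ne0 .
\end{equation}

\emph{Step 3: oscillating baselines.} Fix $\eta\in U$ and a small $\delta>0$. Put $\omega=\delta^2n^{1/2}$ and $\eta_n=\eta+(0,g_n)$, where
\[
g_{n1}(t)=-\frac{2\alpha(t)\cos\omega t}{\delta n^{1/2}},\qquad g_{n2}(t)=\frac{\alpha(t)\sin\omega t}{\delta n^{1/2}} .
\]
Up to $O(n^{-1/2})$, the derivatives are $2\delta\alpha\sin\omega t$ and $\delta\alpha\cos\omega t$. So $\limsup_n\|\eta_n-\eta\|_*\le2\delta\|\alpha\|_\infty$, and $\eta_n\in U$ for large $n$. Expanding $\psi$ in \eqref{F}, we find that passing from $\eta$ to $\eta_n$ changes $F_{ex}(t)$ by
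\[
\dot F_{ex}(t)+c_{ex}\int_0^t\psi'(H_x)(c_{1x}g_{n1}+c_{2x}g_{n2})g_{ne}'\,ds+O(n^{-1}).
\]
Here $\dot F_{ex}$ is the derivative along $(0,g_n)$, and it is $O(n^{-1/2})$ by integration by parts. Up to $o(1)$,
\[
n^{1/2}g_{n2}g_{n1}'=\alpha^2(1-\cos2\omega t),\qquad n^{1/2}g_{n1}g_{n2}'=-\alpha^2(1+\cos2\omega t),
\]
and $n^{1/2}g_{ne}g_{ne}'$ is a constant multiple of $\alpha^2\sin2\omega t$. The integrals of the oscillating terms tend to zero uniformly in $t$. The middle term of the expansion is therefore $\pm n^{-1/2}D_x^{\alpha^2}(t)+o(n^{-1/2})$, with the plus sign for $e=1$. Nothing changes near $t=0$, and elsewhere $p_\eta$ is bounded below. Consequently, uniformly in the observation,
\begin{equation}\label{area}
p_{\eta_n}/p_\eta-1=\dot\ell(0,g_n)+n^{-1/2}s_{\alpha^2}+o(n^{-1/2})=O(n^{-1/2}).
\end{equation}
The likelihood ratio of the whole sample has second moment at most $(1+C/n)^n$, so the laws under $\eta_n$ are contiguous to those under $\eta$. Since $\eff$ is orthogonal to $\dot\ell(0,g_n)$, the mean of $n^{1/2}\eff$ under $\eta_n$ tends to $\PP(\eff s_{\alpha^2})$. If $\II$ is nonsingular, the Lindeberg central limit theorem gives
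\begin{equation}\label{shift}
n^{1/2}\PP_n\II^{-1}\eff\to N(\mu,\II^{-1})\quad\text{under }\eta_n,\qquad\mu=\II^{-1}\PP(\eff s_{\alpha^2}).
\end{equation}
The shift $\mu$ is nonzero by \eqref{corr}, and it does not depend on $\delta$.

\emph{Step 4: the category argument.} Let $\mathcal L_n(\eta)$ be the law of $n^{1/2}(T_n-\theta)$ under $\eta$, and let $\pi$ be the Prokhorov metric. Each $\mathcal L_n$ is continuous on $U$, because the law of the sample is continuous in total variation. The sets
\[
U_{kn}=\{\eta\in U:\ \pi(\mathcal L_i(\eta),\mathcal L_j(\eta))\le1/k\text{ for all }i,j\ge n\}
\]
are therefore closed in $U$, and their boundaries are nowhere dense. It suffices to show that \eqref{claim} fails at every $\eta$ that lies on none of these boundaries.

Suppose that \eqref{claim} holds at such an $\eta$, and write $\mathcal L=N(0,\II^{-1})$. For each $k$, the point $\eta$ belongs to some $U_{kn}$, and hence to its interior. For all $\eta'$ near $\eta$ and all $i\ge n$, comparison through $\mathcal L_n(\eta')$ and $\mathcal L_n(\eta)$ gives $\pi(\mathcal L_i(\eta'),\mathcal L)\le3/k$. Thus
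\begin{equation}\label{unif}
\lim_{r\to0}\,\limsup_n\sup_{\|\eta'-\eta\|_*<r}\pi(\mathcal L_n(\eta'),\mathcal L)=0 .
\end{equation}
In particular, $T_n$ is regular at $\eta$: $\mathcal L_n(\eta+n^{-1/2}\xi)\to\mathcal L$ for every $\xi\in\mathbb B$. These submodels are differentiable in quadratic mean by Lemma~\ref{lem1}. The equality case of the convolution theorem (van der Vaart, 1998, Lemmas 25.23 and 25.25) states that a regular estimator with limit $N(0,\II^{-1})$ satisfies
\[
n^{1/2}(T_n-\theta)=n^{1/2}\PP_n\II^{-1}\eff+o_p(1)
\]
under $\eta$. By contiguity, this also holds under $\eta_n$, which has the same $\theta$. By \eqref{shift}, $\mathcal L_n(\eta_n)\to N(\mu,\II^{-1})\ne\mathcal L$ for every small $\delta$. Letting $\delta\to0$ contradicts \eqref{unif}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Put $\chi(\eta)=\|p_\eta/p_0-1\|$ and $\rho=(m\log n/n)^{1/2}$. Our choice of $m$ makes both $m^{-5}$ and $m^3\rho^2$ of order $o(n^{-1/2})$. Taylor expansion of $\lambda_{0e}$ on each cell gives $\eta_m=(\theta_0,\Omega_m)\in\HH_m$ with $\|\eta_m-\eta_0\|_*\le Cm^{-5}$. Rescaling a cell and using the equivalence of norms on polynomials of degree at most five gives
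\begin{equation}\label{inv}
\|g'\|_\infty\le Cm^{3/2}\|g\|_2\qquad(g\in\mathcal G_m).
\end{equation}
Being bounded and of dimension $O(m)$, the set $\HH_m$ has a $1/n$-net for $\|\cdot\|_*$ with at most $n^{Cm}$ points.

\emph{Step 1: the rate.} By Lemma~\ref{lem1}, $n\PP_n\log(p_{\eta_m}/p_0)$ has mean and variance $O(nm^{-10})=o(1)$. With probability tending to one, the net point nearest to $\check\eta$ therefore has $n\PP_n\log(p_\eta/p_0)\ge-C$. For a fixed $\eta\in\HH$, Markov's inequality and Lemma~\ref{lem1} bound the probability of this inequality by
\[
C\{\PP(p_\eta/p_0)^{1/2}\}^n=C\{1-\tfrac12\|(p_\eta/p_0)^{1/2}-1\|^2\}^n\le C\exp\{-cn\chi(\eta)^2\}.
\]
We sum over the net and then apply Lemma~\ref{lem2} and \eqref{inv}, the latter to $\check\Omega-\Omega_m$. With probability tending to one,
\begin{equation}\label{rate}
\chi(\check\eta)\le C\rho,\qquad\|\check\eta-\eta_0\|_*\le Cm^{3/2}\rho\to0 .
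\end{equation}
We work on this event, on which $\check\eta$ is an interior point of the sieve for large $n$.

\emph{Step 2: the score equation.} Fix $v$. Let $\xi=(v,g)$ minimize $\|\dot\ell(v,g)\|$ over $g\in\mathcal G_m$, and put $\ell_m=\dot\ell(\xi)$ and $\check\ell=\dot\ell_{\check\eta}(\xi)$. Then $\PP_n\check\ell=0$, and $\ell_m$ is orthogonal to $\dot\ell(0,\mathcal G_m)$. The spaces $\mathcal G_m$ approximate every continuously differentiable direction in $\|\cdot\|_*$, so $\|\ell_m-v^\T\eff\|\to0$. No rate is needed here.

Lemma~\ref{lem2} and \eqref{inv} give $\|\xi\|_*\le Cm^{3/2}$. Hence $|\check\ell-\ell_m|\le Cm^3\rho$ by Lemma~\ref{lem1}, and the same bound holds with $\check\eta$ replaced by any net point within $Cm^{3/2}\rho$ of $\eta_0$. Hoeffding's inequality, summed over these net points, yields
\[
(\PP_n-\PP)(\check\ell-\ell_m)=O_p(m^3\rho^2+m^{3/2}/n)=o_p(n^{-1/2}).
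\]
Scores have mean zero, so $\PP\ell_m=0$ and $\PP(\check\ell\,p_{\check\eta}/p_0)=0$. Writing $\approx$ for equality up to $o_p(n^{-1/2})$, we obtain
\[
\PP_n\ell_m\approx-\PP\check\ell=\PP\{\check\ell\,(p_{\check\eta}/p_0-1)\}\approx\PP\{\ell_m(p_{\check\eta}/p_0-1)\}\approx\PP\{\ell_m\,\dot\ell(\check\eta-\eta_0)\}.
\]
The last two errors are $O(m^3\rho^2)$ by \eqref{rate} and Lemma~\ref{lem1}. Now split $\check\Omega-\Omega_0$ into $\check\Omega-\Omega_m$, which contributes zero by orthogonality, and $\Omega_m-\Omega_0$, which contributes $O(m^{-5})$. This leaves $\PP_n\ell_m\approx\PP(\ell_m\ell_\theta^\T)(\check\theta-\theta_0)$.

Finally, $\PP_n\ell_m\approx v^\T\PP_n\eff$ by Chebyshev's inequality, and $\PP(\ell_m\ell_\theta^\T)\to v^\T\II$. Letting $v$ run through a basis gives $\PP_n\eff\approx\{\II+o(1)\}(\check\theta-\theta_0)$. The matrix $\II$ is nonsingular by Lemma~\ref{lem2}, and the theorem follows.
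\end{proof}

\section*{Auxiliary Lemmas}

In this section, $M$ is any constant with $M^{-1}<\lambda_{0e}<M$.

\begin{lemma}\label{lem1}
Under Conditions~\ref{c1} and~\ref{c2}, $c\le p_\eta/p_0\le C$, and the first two derivatives of $\eta\mapsto p_\eta/p_0$ with respect to $\|\cdot\|_*$ are bounded. These bounds are uniform in the observation and in $\eta$ within a fixed distance of $\HH$. Moreover, $\|\dot\ell(0,g)\|\le C\|g'\|_2$, so continuous, bounded and square-integrable $g'$ lead to the same $\eff$.
\end{lemma}

\begin{proof}
Given $(W,b)$, a path on $[0,\tau_N]$ with transitions $e_1,\dots,e_r$ at times $t_1<\dots<t_r$, where $r<K$, has density
\[
f_\eta^b=\prod_{i=1}^r(w_{e_i}\lambda_{e_i})(t_i)\exp\Bigl(-\sum_e\int_0^{\tau_N}Y_ew_e\lambda_e\,dt\Bigr).
\]
Here $Y_{jk}(t)$ indicates that the path is in state $j$. This density is bounded below when $|b|\le1$, and it and its first two derivatives in $\eta$ are bounded by $\bar w$. So $f_\eta=\int f^b_\eta\phi_\gamma\,db$ lies between two positive constants and has two bounded derivatives. The first assertions follow because $p_\eta$ is the integral of $f_\eta$ over the paths compatible with the observation. The score $\dot\ell(0,g)$ is the conditional mean, given the observation, of $\sum_i(g'_{e_i}/\lambda_{0e_i})(t_i)-\sum_e\int Y_ew_e\,dg_e$. The second moment of this variable is at most $C\|g'\|_2^2$.
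\end{proof}

\begin{lemma}\label{lem2}
Under Conditions~\ref{c1}--\ref{c7}, $|\theta-\theta_0|+\|\Omega-\Omega_0\|_2\le C\|p_\eta/p_0-1\|$ for all $\eta\in\HH$. Consequently, $|v|+\|g\|_2\le C\|\dot\ell(v,g)\|$ for Lipschitz $g$, and $\II$ is nonsingular.
\end{lemma}

\begin{proof}
The consequences follow by differentiating along $\eta_0+\epsilon(v,g)$. To prove the first assertion, write $\chi(\eta)=\|p_\eta/p_0-1\|$. Given $W$, the sum of the absolute entries in row $S_0$ of $(\bar P_\eta-\bar P_{\eta_0})(\tau_l)$ is at most $E(|p_\eta/p_0-1|\mid W)$. Squaring, summing over $l$, and using Condition~\ref{c7}, we get
\begin{equation}\label{marg}
E\|\bar P_\eta-\bar P_{\eta_0}\|_2^2\le C\chi(\eta)^2 .
\end{equation}
Suppose that $\eta_n\in\HH$ and $\chi(\eta_n)/\epsilon_n\to0$, where $\epsilon_n=|\theta_n-\theta_0|+\|\Omega_n-\Omega_0\|_2>0$. The $\epsilon_n$ are bounded, so $\chi(\eta_n)\to0$. The set $\HH$ is compact under uniform convergence of $\Omega$. Hence \eqref{duh}, \eqref{marg} and Condition~\ref{c5} show that $\theta_n\to\theta_0$ and $\Omega_n\to\Omega_0$ uniformly. Put $g_n=(\Omega_n-\Omega_0)/\epsilon_n$, and pass to a subsequence on which $(\theta_n-\theta_0)/\epsilon_n\to v$.

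We change $\Omega$ and $\theta$ one at a time. By \eqref{duh},
\[
\frac{\bar P_{\eta_n}(t)-\bar P_{\eta_0}(t)}{\epsilon_n}=\sum_e\int_0^tR_{ne}(s,t)\,dg_{ne}(s)+\partial_\theta\bar P(t)v+o(1)
\]
uniformly in $t$. Here $R_{ne}$ is defined like $R_e$, with $\theta_n$ throughout and with $\Omega_n$ in the factor $P(0,s)$. We have $R_{ne}\to R_e$ uniformly. Since the baseline intensities are bounded, the Kolmogorov equations show that $\partial_sR_{ne}(s,t)$ is bounded and Lipschitz in $t$, uniformly in $n$ and $s$. We integrate by parts and use \eqref{marg}. Along a further subsequence, for almost every $(X,Z)$,
\begin{equation}\label{volt}
\sum_eR_e(t,t)g_{ne}(t)-\sum_e\int_0^t\partial_sR_{ne}(s,t)g_{ne}(s)\,ds+\partial_\theta\bar P(t)v\to0\quad\text{in }L_2[0,\tau].
\end{equation}
The first sum equals
\[
\Bigl[\int\exp\{b^\T Z(t)\}P(0,t)\phi_{\gamma_0}\,db\Bigr]\sum_e\exp\{\beta_{0e}^\T X(t)\}g_{ne}(t)G_e .
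\]
The matrix in brackets is triangular with positive diagonal. So $g_n(t)$ is recovered from this sum by a linear map that is continuously differentiable in $t$. The second sum in \eqref{volt} is bounded and equicontinuous in $t$, because $\|g_n\|_2\le1$. Fixing one covariate path and applying the Arzel\`a--Ascoli theorem, we find a subsequence on which $g_n\to g$ in $L_2[0,\tau]$. Thus $|v|+\|g\|_2=1$.

The bounded functions $\partial_sR_{ne}(\cdot,t)$ converge weakly to $\partial_sR_e(\cdot,t)$. For almost every $(X,Z)$, the left side of \eqref{volt} with $R_e$ and $g$ in place of $R_{ne}$ and $g_n$ therefore vanishes for almost every $t$. Solving for $g(t)$ shows that $g$ has a continuous version, and then that this version is continuously differentiable with $g(0)=0$. After we undo the integration by parts, Condition~\ref{c6} gives $v=0$ and $g=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem3}
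Under Conditions~\ref{c1}--\ref{c4} and~\ref{c7}, the NPMLE satisfies \eqref{basic}.
\end{lemma}

\begin{proof}
The pooled examination times divide $[0,\tau]$ into cells of maximal length $\delta_n$. By Condition~\ref{c7} and the Borel--Cantelli lemma, $\delta_n=O(n^{-2/3})$ almost surely. Let $\eta_n^\circ$ consist of $\theta_0$ and the step functions that agree with $\Omega_0$ at these times. This parameter is a candidate in the maximization.

Consider the paths of Lemma~\ref{lem1} whose transitions fall in distinct cells, and round their times up to the cell endpoints. Since $1-\exp(-a)\ge a\exp(-a)$, the weight that \eqref{poi} gives to a rounded path under $\eta_n^\circ$ is at least $\exp(-\delta_n\bar w)\ge1-\delta_n\bar w$ times the integral of $f_{\eta_0}^b$ over the paths that round to it. Hence
\[
p_{\eta_n^\circ}/p_0\ge1-C\delta_n-\Pr(\text{two transitions share a cell}\mid\text{observation}).
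\]
As $c\le f_{\eta_0}\le C$, the last probability is at most a constant times the corresponding proportion of the volume of compatible paths. In an examination interval of length $y$, the paths with a given sequence of $r$ transitions have volume $y^r/r!$. For $r\ge2$, those with two transitions within $\delta_n$ have volume at most $C\delta_ny^{r-1}$. The proportion for this interval is thus at most $C\delta_n$ if its end states can be joined by at most one transition, and at most $C\delta_n/y$ otherwise. Only the first interval can be short, so
\[
p_{\eta_n^\circ}/p_0\ge1-C\delta_n(1+V),
\]
where $V=1/\tau_1$ if passing from $S_0$ to $S_1$ requires two or more transitions, and $V=0$ otherwise.

Two transitions occur by time $1/y$ with probability at most $Cy^{-2}$, so $E(V^{3/2})<\infty$. It follows that $\max_{i\le n}V_i=o(n^{2/3})$ almost surely. The lower bound therefore tends to one uniformly over the sample, which gives \eqref{basic}.
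\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bressan, A. and Rampazzo, F. (1988). On differential systems with vector-valued impulsive controls. \emph{Boll. Un. Mat. Ital. B (7)} 2, 641--656.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.} 18, 1501--1555.

Gomon, D. and Putter, H. (2024). Non-parametric estimation of transition intensities in interval censored Markov multi-state models without loops. arXiv:2409.07176.

Gu, Y., Zeng, D., Heiss, G. and Lin, D. Y. (2022). Maximum likelihood estimation for semiparametric regression models with interval-censored multi-state data. arXiv:2209.07708. Journal version: \emph{Biometrika} 111 (2024), 971--988.

Gu, Y., Zeng, D. and Lin, D. Y. (2025). Semiparametric regression analysis of interval-censored multi-state data with an absorbing state. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2024.2448858.

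Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.

Kurzweil, J. and Jarn\'ik, J. (1987). Limit processes in ordinary differential equations. \emph{Z. Angew. Math. Phys.} 38, 241--256.

Lee, A., Stoltenberg, E. A. and Mykland, P. A. (2025). Semiparametrics via parametrics and contiguity. arXiv:2501.09483.

Pfanzagl, J. (2003). Asymptotic bounds for estimators without limit distribution. \emph{Ann. Inst. Statist. Math.} 55, 95--110.

Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. \emph{Ann. Statist.} 24, 2297--2318.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.

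Zeng, D., Mao, L. and Lin, D. Y. (2016). Maximum likelihood estimation for semiparametric transformation models with interval-censored data. \emph{Biometrika} 103, 253--271.

Zhang, Y., Hua, L. and Huang, J. (2010). A spline-based semiparametric maximum likelihood estimation method for the Cox model with interval-censored data. \emph{Scand. J. Statist.} 37, 338--354.

\endgroup
\end{document}
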